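# Exact Matrix Classes for Bounded Continuation in Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Megiddo and Mizuno proposed to solve the linear complementarity problem with data $M,q$ by following the solutions of

$$x_iy_i=ta_i\ (i=1,\dots,n),\quad y=Mx+q+tb,\quad (x,y)\ge0,\quad t>0 \tag{$*$}$$

from $t=\infty$ toward $t=0$, where $a\ge0$ and $b>0$. Their analysis rests on the boundedness of $x$ over the solutions of $(*)$. They proved it for $L_*$-matrices and, after a rank-one change of $M$, for strictly feasible problems with copositive-plus matrices. We determine exactly which matrices have this property.

1. Boundedness holds for all feasible $q$, all $a\ge0$ and all $b>0$ if and only if $M$ belongs to Eaves' class $L$.
2. For a fixed $a\ge0$, it holds for every feasible $q$ and almost every $b>0$ if and only if $M$ belongs to a class $G(P)$, where $P$ is the support of $a$. This class is described by semimonotonicity and a condition on principal submatrices of corank one. It contains $L$, in general properly.

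For these matrices and vectors $b$, a path of finite length leads from the starting point to a solution whenever the problem is feasible.

## 1. Introduction

Throughout, $N=\{1,\dots,n\}$, $e$ is a vector of ones, and $X=\operatorname{diag}x$. We write $\operatorname{supp}x$ for the support of $x$, and $\|\cdot\|$ for the maximum norm and its induced matrix norm. Index sets used as subscripts select subvectors and submatrices. Given $M\in R^{n\times n}$ and $q\in R^n$, the problem of interest is

**LCP$[M,q]$:** find $(x,y)\ge0$ with $y=Mx+q$ and $Xy=0$.

Consider the polyhedral cone $\Gamma$ and its dual,

$$\Gamma=\{y-Mx:(x,y)\ge0\},\qquad \Gamma^*=\{\zeta\ge0:M^T\zeta\le0\}.$$

We call $q$ *feasible* if $q\in\Gamma$, and *strictly feasible* if $q=y-Mx$ for some $(x,y)>0$. The strictly feasible vectors form an open set.

For $a\ge0$ and $b>0$, Kojima, Megiddo and Mizuno [16] studied the system

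$$Xy=\theta a,\quad y=(1-\theta)(Mx+q)+\theta b,\quad (x,y)\ge0,\quad 0<\theta\le1. \tag{1}$$

Let $S$ be its solution set. The only solution with $\theta=1$ is the *starting point* $(\bar x,b,1)$, where $\bar x_i=a_i/b_i$. Let $T$ be the connected component of $S$ through this point. By Theorem 3.1 of [16], for fixed $a$ and almost every $b$ the set $T$ is a curve, and $\theta$ tends to zero along it if it is bounded. Thus the question is when boundedness holds. Earlier answers depend on the choice of $a$.

**(a) $a=0$.** This is Lemke's method [19]. Eaves [11] showed that it solves every feasible problem with a matrix in the class $L$, which is recalled in Section 4. This class contains the $L_*$-matrices (strictly semimonotone matrices), the copositive-plus matrices and, by [1], the sufficient matrices. Lemke's method also handles other classes [2; 3; 14].

**(b) $a>0$.** Here one follows an infeasible interior-point path. It was analyzed for monotone problems in [18], and for $P_0$-problems under additional hypotheses in [17]. Stoer and Wechs [21] proved its convergence for solvable sufficient problems. Sufficient matrices are also the setting of the recent complexity results [13; 20]. Zhao and Li [22] weakened the hypotheses for $P_0$-problems by changing the homotopy.

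**(c) General $a\ge0$.** Theorem 4.5 of [16] gives boundedness of $S$ for $L_*$-matrices; see [15] for a tensor version of the method. Theorem 4.7 of [16] treats copositive-plus matrices. It assumes that $q$ is strictly feasible, and it replaces $M$ by $M+qq^T$.

Results for (a) do not automatically extend to (b) or (c). Example 5.4 gives a $2\times2$ matrix for which Lemke's method works, while for $q=0$ every trajectory with $a>0$ diverges.

The purpose of this paper is to replace the sufficient conditions of [16] for linear problems by necessary and sufficient ones. Theorem 4.4 shows that $S$ is bounded for all feasible $q$ and all $a,b$ exactly when $M\in L$, and that the same is true of $T$. In particular, neither strict feasibility nor a change of the matrix is needed in the copositive-plus case. Theorem 5.2 adopts the quantifiers of Theorem 3.1 of [16], namely a fixed $a$ and almost every $b$, and identifies the exact class for boundedness of $S$. Even for $a>0$ this class reaches beyond $L$. Corollary 5.3 describes the resulting paths for both feasible and infeasible $q$.

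## 2. Large values of the parameter $t$

As in [16], we pass between (1) and the system

$$Xy=ta,\quad y=Mx+q+tb,\quad (x,y)\ge0,\quad t>0. \tag{2}$$

Let $W$ be the solution set of (2). The map $(x,y,t)\mapsto(x,\,y/(1+t),\,t/(1+t))$ is a homeomorphism of $W$ onto $S$ minus the starting point. Hence **$S$ is bounded if and only if $x$ is bounded on $W$**. A curve in $W$ along which $t\to\infty$ and $x\to\bar x$ is mapped into $T$.

The matrix $M$ is *semimonotone* if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Mx)_i\ge0$. The next two lemmas show that this property governs (2) for large $t$.

**Lemma 2.1.** *Let $M$ be semimonotone and $(x,y,t)\in W$. If $t\min_ib_i>2\|q\|+4\|M\|\|\bar x\|$, then $x\le2\bar x$.*

*Proof:* Suppose that $\alpha=\{i:x_i>2\bar x_i\}$ is nonempty. For $i\in\alpha$ we have $y_i=ta_i/x_i\le tb_i/2$. Therefore

$$(M_{\alpha\alpha}x_\alpha)_i=y_i-q_i-tb_i-\sum_{j\notin\alpha}M_{ij}x_j\le-\tfrac12tb_i+\|q\|+2\|M\|\|\bar x\|<0 .$$

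The vector $x_\alpha$, extended by zeros, contradicts semimonotonicity. ∎

**Lemma 2.2.** *Suppose that $M$ is not semimonotone.*

(i) *There is a nonempty open set of vectors $b>0$ for which $S$ is unbounded, whatever $q$ and $a\ge0$ are.*

(ii) *$T$ is unbounded for some $q>0$, $a\ge0$ and $b>0$.*

*Proof:* Take a nonzero $\hat x\ge0$ with support $\alpha$ such that $(M\hat x)_\alpha<0$ and $|\alpha|$ is as small as possible. Put $\beta=N\setminus\alpha$. The matrix $M_{\alpha\alpha}$ is nonsingular, since otherwise a move along a null vector would reduce the support.

(i) Consider the vectors $b>0$ for which

$$x'_\alpha=-M_{\alpha\alpha}^{-1}b_\alpha>0,\qquad y'_\beta=M_{\beta\alpha}x'_\alpha+b_\beta>0 .$$

They form an open set, which contains any $b$ with $b_\alpha=-(M\hat x)_\alpha$ and $b_\beta$ large. With $x'_\beta=0$ and $y'_\alpha=0$, the pair $(x',y')$ solves

$$X'y'=sa,\qquad y'=Mx'+b+sq$$

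at $s=0$. The Jacobian with respect to $(x',y')$ is nonsingular there, so the solution persists for small $s>0$. It stays nonnegative, because $x'_\alpha$ and $y'_\beta$ stay positive and $sa\ge0$. Then $(x'/s,y'/s,1/s)\in W$, and $\|x'/s\|\to\infty$ as $s\downarrow0$.

(ii) Put $b_\alpha=-(M\hat x)_\alpha$ and $b_i=1+|(M\hat x)_i|$ for $i\in\beta$. Let $q=b/2$ and $a_i=\hat x_ib_i$, so that $\bar x=\hat x$. For $\lambda>1$ define

$$t=\frac{\lambda(\lambda-1/2)}{\lambda-1},\qquad x=\lambda\hat x,\qquad y=Mx+q+tb .$$

Then $y_\alpha=(t/\lambda)b_\alpha$, and $y_\beta>0$ because $t>\lambda$. So this curve lies in $W$. As $\lambda\downarrow1$ we have $t\to\infty$ and $x\to\bar x$. As $\lambda\to\infty$ we have $\|x\|\to\infty$. ∎

Note that every $q>0$ is strictly feasible.

## 3. Existence of a convergent path

For linear problems, boundedness yields a convergent path with no genericity assumption. The tools are standard. Browder's theorem was applied to complementarity by Eaves [12], real algebraic geometry was used to prove convergence in [17], and the square-root function below is Smale's regularization as used in [16].

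Browder's theorem [5] states the following. If $C\subset R^n$ is nonempty, compact and convex and $\varphi:C\times[0,1]\to C$ is continuous, then some connected component of $\{(x,\theta):\varphi(x,\theta)=x\}$ meets both $\theta=0$ and $\theta=1$. We also use these facts on semialgebraic sets [4; 9].

- Their connected components, closures and images under semialgebraic maps are semialgebraic. Any two points of a component are joined in it by a continuous semialgebraic path.
- Every point in the closure of such a set is the limit of a continuous semialgebraic curve in the set (curve selection).
- If such a set has measure zero, so does its closure.
- A semialgebraic function of one variable is piecewise monotone, with finitely many pieces.

**Theorem 3.1.** *For any $M$, $q$, $a\ge0$ and $b>0$, there is a continuous semialgebraic path $\gamma:[0,1)\to T$ from the starting point with the following property.*

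(i) *If $T$ is bounded, then $\gamma$ has finite length and converges to a point $(x^*,y^*,0)$, where $(x^*,y^*)$ solves* LCP$[M,q]$.

(ii) *If $T$ is unbounded, then $\|\gamma(s)\|\to\infty$ as $s\to1$.*

*Proof:* In case (ii), the origin is in the closure of the image of $T$ under the inversion $w\mapsto w/(w^Tw)$. Curve selection gives a curve in $T$ tending to infinity, which we join to the starting point.

In case (i), choose $\kappa>\sup_T\|x\|$. For $x\in[0,\kappa]^n$ and $\theta\in[0,1]$, put $y=(1-\theta)(Mx+q)+\theta b$ and

$$\varphi_i(x,\theta)=\min\Big\{\kappa,\ \tfrac12\Big(x_i-y_i+\sqrt{(x_i-y_i)^2+4\theta a_i}\Big)\Big\}.$$

At a fixed point, $x_i<\kappa$ implies $y_i\ge0$ and $x_iy_i=\theta a_i$. If $\theta=1$, then $x_i=\kappa$ would imply $\kappa b_i\le a_i$, which is false. So $\bar x$ is the only fixed point for $\theta=1$.

By Browder's theorem, there is a semialgebraic path of fixed points from $(\bar x,1)$ to $\theta=0$. Stop it when it first reaches $\theta=0$ or $\|x\|=\kappa$. Until then the corresponding points $(x,y,\theta)$ lie in $T$, so by the choice of $\kappa$ it stops at $\theta=0$. By continuity its endpoint solves LCP$[M,q]$. Its coordinates are bounded and piecewise monotone, so its length is finite. ∎

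In both cases $\gamma$ eventually leaves every compact subset of $T$. If $T$ is homeomorphic to $(0,1]$, as in Theorem 3.1 of [16], then $\gamma$ covers its open end. The whole trajectory $T$ then has the same limiting behavior as $\gamma$.

## 4. Boundedness for all $a$ and $b$

Call $\xi$ a *complementary direction* if

$$\xi\ne0,\quad \xi\ge0,\quad M\xi\ge0,\quad \xi^TM\xi=0 .$$

Lemma 4.4 of [16] extracts a limiting direction from an unbounded sequence by normalizing it. We need a finer statement: the variables complementary to the direction vanish *faster than $t$*. It comes from a decomposition into extreme rays.

**Lemma 4.1.** *There are a constant $c_0$ and a finite set $\mathcal E$ of vectors $\xi\ge0$ with $M\xi\ge0$ and $\|\xi\|=1$, both depending only on $M$, with the following property. For each $(x,y,t)\in W$ there are numbers $\lambda_\xi\ge0$ $(\xi\in\mathcal E)$ such that*

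$$\|x\|\le c_0\|q+tb\|+\sum_{\xi\in\mathcal E}\lambda_\xi, \tag{3}$$

$$\lambda_\xi^2\,\xi^TM\xi\le t\,e^Ta,\qquad \lambda_\xi(\xi^Ty+x^TM\xi)\le2t\,e^Ta. \tag{4}$$

*Proof:* Let the pairs $(\xi,M\xi)$, $\xi\in\mathcal E$, be the normalized generators of the extreme rays of $\{(\xi,\eta)\ge0:\eta=M\xi\}$. Put $r=q+tb$. The polyhedron $\{(x,y)\ge0:y-Mx=r\}$ is the sum of this cone and the convex hull of its vertices. Each vertex is obtained by applying the inverse of one of finitely many basis matrices to $r$, so its norm is at most $c_0\|r\|$.

Decomposing $(x,y)$ accordingly gives (3), together with $\lambda_\xi\xi\le x$ and $\lambda_\xi M\xi\le y$. Since $x^Ty=t\,e^Ta$, we obtain (4). ∎

**Lemma 4.2.** *Let $M$ be semimonotone, and let $(x^p,y^p,t^p)\in W$ satisfy $\|x^p\|\to\infty$. Then $t^p$ is bounded, and there is a complementary direction $\xi$ such that, along a subsequence,*

$$y_i^p/t^p\to0\quad(i\in\operatorname{supp}\xi),\qquad x_j^p/t^p\to0\quad(j\in\operatorname{supp}M\xi).$$

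*Proof:* Lemma 2.1 bounds $t^p$. By (3), there is a $\xi\in\mathcal E$ with $\lambda^p_\xi\to\infty$ along a subsequence. The first inequality in (4) forces $\xi^TM\xi=0$. The second gives $(\xi^Ty^p+(x^p)^TM\xi)/t^p\to0$, and every term in this expression is nonnegative. ∎

By a *partition* we mean a triple $(I,J,K)$ of disjoint sets with union $N$ and $I\ne\emptyset$. We call it *certified* if there is a nonzero $\zeta\in\Gamma^*$ with

$$\operatorname{supp}\zeta\subset I,\qquad \operatorname{supp}M^T\zeta\subset J. \tag{5}$$

Pairing such a vector with $q+tb$ is the device by which Eaves [11] analyzed the secondary rays of Lemke's method. Put

$$t_*=\min\{t\ge0:q+tb\in\Gamma\}.$$

**Lemma 4.3.** *Let $(I,J,K)$ be a partition.*

(i) *Suppose that it is certified and that a sequence in $W$ satisfies*

$$y_I^p/t^p\to0,\qquad x_J^p/t^p\to0. \tag{6}$$

*Then $q$ is infeasible and $t^p\to t_*$.*

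(ii) *If it is not certified, there is a $d\in R^n$ with $(Md)_I>0$ and $d_J>0$.*

*Proof:* (i) By (5) and (6),

$$\frac{\zeta^Tq}{t^p}+\zeta^Tb=\frac{\zeta^Ty^p-(M^T\zeta)^Tx^p}{t^p}\to0 .$$

Since $\zeta^Tb>0$, we get $\zeta^Tq<0$ and $t^p\to t_0=-\zeta^Tq/\zeta^Tb$. In particular $q\notin\Gamma$. From $q+t^pb\in\Gamma$ we get $t_0\ge t_*$, and from $\zeta^T(q+t_*b)\ge0$ we get $t_*\ge t_0$.

(ii) If no such $d$ exists, Gordan's theorem gives $\zeta\ge0$ supported in $I$ and $\nu\ge0$ supported in $J$, not both zero, with $M^T\zeta+\nu=0$. Then $\zeta\ne0$, and $\zeta$ certifies the partition. ∎

Each complementary direction $\xi$ has a *natural partition*, in which $I=\operatorname{supp}\xi$ and $J=\operatorname{supp}M\xi$. Eaves' class $L$ consists of the semimonotone matrices for which all these natural partitions are certified. The definition in [11] asks for nonnegative diagonal matrices $\Lambda,\Omega$ with $\Omega\xi\neq0$ and $(\Lambda M+M^T\Omega)\xi=0$. This is the same condition, with $\zeta=\Omega\xi$.

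An $L_*$-matrix has no complementary direction. For a copositive-plus matrix, every complementary direction satisfies $M^T\xi=-M\xi$, so one can take $\zeta=\xi$.

**Theorem 4.4.** *The following are equivalent.*

(i) *$M\in L$.*

(ii) *$S$ is bounded for every feasible $q$, every $a\ge0$ and every $b>0$.*

(iii) *$T$ is bounded for every strictly feasible $q$, every $a\ge0$ and every $b>0$.*

(iv) *For every strictly feasible $q$ and every $b>0$, the sets $S$ are uniformly bounded as $a$ ranges over any compact set of positive vectors.*

*If they hold, there is a constant $c$, depending only on $M$, such that for feasible $q$ every $(x,y,t)\in W$ satisfies*

$$\|x\|\le c\left(\|q+tb\|+\sqrt{t\,e^Ta}+\frac{e^Ta}{\min_ib_i}\right). \tag{7}$$

*Proof:* *(i) implies the other assertions.* We bound each $\lambda_\xi$ in Lemma 4.1. If $\xi^TM\xi>0$, then (4) gives $\lambda_\xi\le(t\,e^Ta/\xi^TM\xi)^{1/2}$.

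Otherwise $\xi$ is a complementary direction. Fix a vector $\zeta$ certifying its natural partition, scaled so that $\zeta\le\xi$ and $-M^T\zeta\le M\xi$. Feasibility gives $\zeta^Tq\ge0$, whence

$$t\,\zeta^Tb\le\zeta^T(y-Mx)\le\xi^Ty+x^TM\xi .$$

Now (4) yields $\lambda_\xi\le2e^Ta/\zeta^Tb$, the factor $t$ having cancelled. With (3), this proves (7).

Lemma 2.1 bounds $x$ for large $t$, and (7) bounds it for all other $t$. Both bounds are uniform over bounded sets of vectors $a$. This proves (ii), (iii) and (iv).

Clearly (ii) implies (iii). It remains to show that (iii) and (iv) fail when $M\notin L$. If $M$ is not semimonotone, this follows from Lemma 2.2. So let $\xi$ be a complementary direction whose natural partition $(I,J,K)$ is not certified. Take $d$ as in Lemma 4.3(ii), scaled so that $\|d\|<1/2$.

*Failure of (iv).* Let $u$ equal $1$ on $K$ and $0$ elsewhere. For large $\lambda$, the vectors

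$$x=u+\lambda\xi+d/\lambda,\qquad y=u+\lambda M\xi+Md/\lambda$$

are positive, and $y-Mx=u-Mu$. So $u-Mu$ is strictly feasible, and so is $q=u-Mu-b$ for a small $b>0$. The point $(x,y,1)$ solves (2) with $a=Xy$. As $\lambda\to\infty$, the product $x_iy_i$ tends to $\xi_i(Md)_i$ on $I$, to $d_i(M\xi)_i$ on $J$, and to $1$ on $K$. These limits are positive, while $\|x\|\to\infty$.

*Failure of (iii).* We construct data for which a ray in the direction $\xi$ is connected to the starting point. Fix $\rho>2\|M\|+\|Md\|$, and put $q_i=\rho$ for $i\in J\cup K$. By the implicit function theorem, the equations

$$z_k\big(1+\sigma(M_{KK}z+q_K)_k\big)=1\qquad(k\in K) \tag{8}$$

have a $C^1$ solution $z(\sigma)$ on some interval $[0,\sigma_0]$, with $z(0)=e$ and $e/2\le z(\sigma)\le2e$. (If $K$ is empty, the terms involving $z$ are absent.) Let $\ell$ be a Lipschitz constant of $\sigma\mapsto M_{IK}z(\sigma)$.

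Put $b_I=\frac12(Md)_I$ and $b_J=e$, and choose $\tau\ge1/\sigma_0$ with $\tau b_I\ge\ell e$. Complete the data by

$$a_K=b_K=\tau e,\qquad a_{I\cup J}=0,\qquad q_I=-M_{IK}z(1/\tau)-b_I .$$

For $t\ge1$, let $x_K(t)=z(1/(\tau t))$, $x_{I\cup J}(t)=0$ and $y(t)=Mx(t)+q+tb$. Then $x_k(t)y_k(t)=ta_k$ on $K$ by (8), and $y_J(t)>0$ by the choice of $\rho$. Moreover,

$$y_I(t)=M_{IK}\big(z(1/(\tau t))-z(1/\tau)\big)+(t-1)b_I\ge(t-1)(b_I-\ell e/\tau)\ge0 .$$

So this curve lies in $W$, and $x(t)\to\bar x$ as $t\to\infty$. Since $y_I(1)=0$ and $x_J(1)=0$, the curve continues in $W$ along the ray

$$(x(1)+\lambda\xi,\ y(1)+\lambda M\xi,\ 1),\qquad\lambda\ge0 .$$

Hence $T$ is unbounded.

Finally, $x'=x(1)+d+\lambda\xi$ is positive for large $\lambda$. We have $(Mx'+q)_I=b_I>0$, and the other components of $Mx'+q$ are at least $\rho-2\|M\|-\|Md\|>0$. Thus $q$ is strictly feasible. ∎

For semimonotone matrices there is also an exact criterion for an individual pair $q,b$. For a complementary direction $\xi$, define the polyhedral cone

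$$\Gamma_\xi=\{y-Mx:(x,y)\ge0,\ \xi^Ty+x^TM\xi=0\}.$$

**Theorem 4.5.** *Let $M$ be semimonotone, and fix $q$ and $b>0$. Then $S$ is bounded for every $a\ge0$ if and only if $q+tb\notin\Gamma_\xi$ for all $t>0$ and all complementary directions $\xi$.*

*Proof:* Suppose that $q+tb=y-Mx$ with $(x,y)$ as in the definition of $\Gamma_\xi$. For $a=Xy/t$, the set $W$ contains $(x+\lambda\xi,y+\lambda M\xi,t)$ for all $\lambda\ge0$.

Conversely, suppose that $S$ is unbounded for some $a$. Take the subsequence and the direction $\xi$ of Lemma 4.2, and let $\bar t$ be an upper bound for $t^p$. Setting the components named in that lemma to zero shows that the distance from $b+q/t^p$ to $\Gamma_\xi$ tends to zero. Therefore $b+q/\bar t$ lies in the closure of $\{r-sq:r\in\Gamma_\xi,\ s\ge0\}$. This cone is polyhedral, hence closed. So $b+(1/\bar t+s)q\in\Gamma_\xi$ for some $s\ge0$, and we divide by $1/\bar t+s$. ∎

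The next hypothesis is a classical condition for solvability [7, Section 3.8]. It also gives boundedness for every choice of $a$ and $b$.

**Corollary 4.6.** *Suppose that $M$ is copositive, that is, $x^TMx\ge0$ for all $x\ge0$, and that $q^T\xi\ge0$ for every complementary direction $\xi$. Then $S$ is bounded for all $a\ge0$ and $b>0$.*

*Proof:* Copositive matrices are semimonotone. A complementary direction $\xi$ minimizes $x^TMx$ over $x\ge0$, so $(M+M^T)\xi\ge0$. For $y-Mx$ as in the definition of $\Gamma_\xi$, this gives $\xi^T(y-Mx)\le\xi^Ty+x^TM\xi=0$. But $\xi^T(q+tb)>0$ for $t>0$, so Theorem 4.5 applies. ∎

## 5. Boundedness for a fixed $a$ and almost every $b$

The counterexamples in Theorem 4.4 use specially chosen data. When $b$ is generic, only some complementary directions matter.

Call a pair $(\alpha,\xi)$ *simple* if $\xi$ is a complementary direction, $\operatorname{supp}\xi\subset\alpha\subset N$, and $\xi_\alpha$ spans the null space of $M_{\alpha\alpha}$. In particular, $M_{\alpha\alpha}$ has corank one and $(M\xi)_\alpha=0$. For $P\subset N$, the *$P$-partition* of a simple pair is given by

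$$K=\{i\in P:\xi_i=(M\xi)_i=0\},\qquad I=\alpha\setminus K,\qquad J=N\setminus(\alpha\cup K). \tag{9}$$

Let $G(P)$ be the class of semimonotone matrices for which the $P$-partition of every simple pair is certified.

In (9) we have $\operatorname{supp}\xi\subset I$ and $\operatorname{supp}M\xi\subset J$. The sets $I$ and $J$ shrink as $P$ grows. Hence

$$L\subset G(N)\subset G(P)\subset G(\emptyset).$$

The class $G(N)$ imposes Eaves' condition only on the directions that occur in simple pairs. The class $G(\emptyset)$ asks that the strongly degenerate complementary cones of dimension $n-1$ lie in the boundary of $\Gamma$. Conditions of the latter kind are familiar from the study of solution rays [6; 8; 10], and our main interest is in $P\ne\emptyset$.

For a partition $(I,J,K)$, put $H=I\cup K$. For a positive vector $D=(D_k)_{k\in K}$, let $A(D)$ be obtained from $M_{HH}$ by adding $D_k$ to the $k$th diagonal entry, for each $k\in K$.

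**Lemma 5.1.** *The matrix $A(D)$ has corank at most one for some $D>0$ if and only if $M_{\alpha\alpha}$ has corank at most one for some $\alpha$ with $I\subset\alpha\subset H$.*

*Proof:* A minor of $A(D)$ of order $|H|-1$ is a polynomial of degree at most one in each $D_k$. Let $\beta\subset K$ be contained in both its row set and its column set. The coefficient of $\prod_{k\in\beta}D_k$ is, up to sign, the minor of $M$ obtained by deleting $\beta$ from these two sets. No other monomials occur.

This coefficient is a minor of order $|\alpha|-1$ of $M_{\alpha\alpha}$, where $\alpha=H\setminus\beta$ and an empty minor equals $1$. Every such minor arises in this way. The lemma follows because a nonzero polynomial cannot vanish at all $D>0$. ∎

**Theorem 5.2.** *Fix $a\ge0$, and let $P=\operatorname{supp}a$.*

(i) *Let $M\in G(P)$ and $q\in R^n$. For all $b>0$ outside a closed set of measure zero, which depends on $M$, $q$ and $a$, the following holds. If $q$ is feasible, then $S$ is bounded. If $q$ is infeasible, then $t^p\to t_*$ along every sequence in $W$ with $\|x^p\|\to\infty$.*

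(ii) *Let $M\notin G(P)$. Then $S$ is unbounded for a nonempty open set of pairs $(q,b)$ with $q$ strictly feasible and $b>0$.*

*Thus $S$ is bounded for every feasible $q$ and almost every $b>0$ if and only if $M\in G(P)$.*

*Proof:* (i) We first construct the exceptional set. Let $\pi=(I,J,K)$ be a partition with $K\subset P$. Let $V_\pi$ be the image of the smooth semialgebraic map

$$(x_I,x_K,y_J,t)\longmapsto\frac{y-Mx-q}{t},$$

where $y_I=0$, $x_J=0$ and $y_k=ta_k/x_k$ for $k\in K$. Its domain is the open subset of $R^{n+1}$ given by $x_K>0$ and $t>0$. With rows ordered as $(H,J)$, its Jacobian with respect to $(x_H,y_J)$ is

$$\frac1t\begin{pmatrix}-A(D)&O\\-M_{JH}&\mathrm{Id}\end{pmatrix},\qquad D_k=\frac{ta_k}{x_k^2}.$$

Call $\pi$ *thin* if $A(D)$ has corank at least two for all $D>0$. In that case the full Jacobian, which has one more column, has rank at most $n-1$ everywhere. By Sard's theorem $V_\pi$ has measure zero. Since $V_\pi$ is semialgebraic, its closure also has measure zero. The exceptional set is the union of these closures over the thin partitions.

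Let $b>0$ lie outside this set, and consider a sequence in $W$ with $\|x^p\|\to\infty$. Pass to the subsequence and the direction $\xi$ of Lemma 4.2, and define $K$ as in (9). Place $\operatorname{supp}\xi$ in $I$ and $\operatorname{supp}M\xi$ in $J$. Each remaining index $i$ has $a_i=0$. Along a further subsequence, either $y_i^p=0$ for all $p$, and we place $i$ in $I$, or $x_i^p=0$ for all $p$, and we place $i$ in $J$. The resulting partition $\pi$ satisfies (6).

Replacing $y_I^p$ and $x_J^p$ by zero in the identity $b=(y^p-Mx^p-q)/t^p$ produces points of $V_\pi$. By (6), they converge to $b$. Hence $\pi$ is not thin.

By Lemma 5.1, there is an $\alpha$ with $I\subset\alpha\subset H$ such that $M_{\alpha\alpha}$ has corank at most one. Its null space contains $\xi_\alpha\ne0$. So $(\alpha,\xi)$ is simple, and its $P$-partition is $\pi$. Thus $\pi$ is certified. Lemma 4.3(i) shows that $q$ is infeasible and that $t^p\to t_*$ along the subsequence. The argument applies to every subsequence of the original sequence, which proves (i).

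(ii) If $M$ is not semimonotone, apply Lemma 2.2(i) with $q>0$. Otherwise, take a simple pair $(\alpha,\xi)$ whose $P$-partition $(I,J,K)$ is not certified, and write $\eta=M\xi$. We construct a solution at infinity and show that it persists under perturbation.

The vector $\xi_H$ is in the null space of every $A(D)$. By Lemma 5.1, we may fix $D>0$ so that $A(D)$ has corank exactly one. Let $\omega$ span its left null space. Define

$$(x^0_I,y^0_I)=(e,0),\qquad(x^0_J,y^0_J)=(0,e),\qquad(x^0_k,y^0_k)=\big(\sqrt{a_k/D_k},\sqrt{a_kD_k}\big)\quad(k\in K).$$

With $d$ from Lemma 4.3(ii), the pair $(x^0+sd,\ y^0+sMd)$ is positive for small $s>0$. So $y^0-Mx^0$ is strictly feasible. Choose a small $b^0>0$ such that $q^0=y^0-Mx^0-b^0$ is strictly feasible and

$$\omega^T(b^0-y^0)_H\ne0. \tag{10}$$

Consider the following $2n$ equations in $(w,v,t)$, with parameters $(q,b,\varepsilon)$:

$$v-Mw-q-tb=0, \tag{11}$$

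$$\begin{cases}\xi_iv_i+\eta_iw_i+\varepsilon(w_iv_i-ta_i)=0&\text{if }\xi_i+\eta_i>0,\\ w_iv_i-ta_i=0&\text{if }\xi_i=\eta_i=0.\end{cases} \tag{12}$$

An index $i\in I\cup J$ with $\xi_i=\eta_i=0$ has $a_i=0$. Hence $(x^0,y^0,1)$ is a solution for the parameters $(q^0,b^0,0)$.

We claim that the Jacobian with respect to $(w,v,t)$ is surjective there. The differential of the $i$th equation in (12) is a positive multiple of

$$\delta v_i\quad(i\in I),\qquad\delta w_i\quad(i\in J),\qquad\delta v_i+D_i\,\delta w_i-y_i^0\,\delta t\quad(i\in K).$$

Use these to eliminate $\delta v_I$, $\delta w_J$ and $\delta v_K$, and use the rows $J$ of (11) to eliminate $\delta v_J$. What remains is the map

$$(\delta w_H,\delta t)\longmapsto-A(D)\,\delta w_H-(b^0-y^0)_H\,\delta t .$$

It is surjective by (10), which proves the claim.

By the implicit function theorem, (11) and (12) have a solution near $(x^0,y^0,1)$ for all $(q,b,\varepsilon)$ near $(q^0,b^0,0)$. For $\varepsilon>0$, put

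$$x=w+\xi/\varepsilon,\qquad y=v+\eta/\varepsilon .$$

Then $y=Mx+q+tb$ and $Xy=ta$. Also $x_{I\cup K}>0$ and $y_{J\cup K}>0$, so $Xy\ge0$ implies $(x,y)\ge0$. Thus $(x,y,t)\in W$. Letting $\varepsilon\downarrow0$ shows that $S$ is unbounded for every $(q,b)$ near $(q^0,b^0)$. ∎

**Corollary 5.3.** *Fix $q$ and $a\ge0$. If $M\in L$, the following holds for every $b>0$. If $M\in G(\operatorname{supp}a)$, it holds for almost every $b>0$.*

(i) *If $q$ is feasible, the path of Theorem 3.1 has finite length and converges to a solution of* LCP$[M,q]$.

(ii) *If $q$ is infeasible, that path tends to infinity, and $\theta\to t_*/(1+t_*)>0$ along it.*

*Proof:* Part (i) follows from Theorems 3.1, 4.4 and 5.2. If $q$ is infeasible, Theorem 3.1(i) shows that $T$ is unbounded, so the path tends to infinity. The limit of $t=\theta/(1-\theta)$ is given by Theorem 5.2(i). When $M\in L$, it follows for every $b$ from Lemma 4.2 and Lemma 4.3(i), applied to the natural partition. ∎

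Two examples show that the distinctions above are real.

**Example 5.4 (the support of $a$ matters).** The matrix

$$M=\begin{pmatrix}0&-1\\0&0\end{pmatrix}$$

is semimonotone. Up to scaling, its only complementary direction is $\xi=(1,0)^T$, which forms simple pairs with $\alpha=\{1\}$ and $\alpha=\{1,2\}$. If $2\notin P$, their partitions are certified by $(1,0)^T$ and $(0,1)^T$, respectively. If $2\in P$, both partitions equal $(\{1\},\emptyset,\{2\})$, which is not certified. So $M\in G(P)$ exactly when $2\notin P$.

The failure can be seen directly. For $q=0$ and any $a,b>0$, the system (2) gives

$$x_2=a_2/b_2,\qquad x_1=\frac{ta_1}{tb_1-a_2/b_2}.$$

The trajectory diverges as $t\downarrow a_2/(b_1b_2)$, although $x=y=0$ solves the problem.

**Example 5.5 ($G(N)$ is larger than $L$).** Let $E$ be the $3\times3$ matrix of ones, and let

$$M=\begin{pmatrix}O&E\\3\,\mathrm{Id}-E&\mathrm{Id}\end{pmatrix}.$$

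For $x=(u,v)$ we have $x^TMx=3u^Tv+v^Tv$, so $M$ is copositive. A complementary direction must have $v=0$ and $(3\,\mathrm{Id}-E)u\ge0$. The components of the last vector sum to zero, so the complementary directions are the positive multiples of $(e,0)$.

If $\alpha\supset\{1,2,3\}$, then $M_{\alpha\alpha}$ has three equal rows and hence corank at least two. There are no simple pairs, and $M\in G(N)$. On the other hand, $Mx>0$ for $x=(0,e)$. So every $q$ is feasible, $\Gamma^*=\{0\}$, and $M\notin L$. By Corollary 5.3, the continuation path still solves LCP$[M,q]$ for every $q$, every $a\ge0$ and almost every $b>0$.

## 6. Concluding remarks

**(A)** Theorem 4.7 of [16] concerns the set $S'$ obtained from (1) by replacing $M$ with $M'=M+qq^T$. If $M$ is copositive, then so is $M'$, and every complementary direction $\xi$ of $M'$ satisfies $q^T\xi=0$. By Corollary 4.6, $S'$ is bounded for every $q$, feasible or not. The unbounded case discussed after that theorem in the 1990 version of [16] therefore never occurs.

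**(B)** Theorem 4.4 characterizes boundedness of both $S$ and $T$, whereas the necessity in Theorem 5.2 concerns $S$ only. The two questions coincide if $a>0$ and $M$ is a $P_0$-matrix. Indeed, two distinct solutions of (2) with the same $t$ would then have an index with $x_i\ne x_i'$ and $(x_i-x_i')(y_i-y_i')\ge0$. This contradicts $x_iy_i=x_i'y_i'>0$. By Theorem 3.1, a bounded $T$ meets every level $\theta\in(0,1]$, so it equals $S$.

For general $M$, we have not characterized when the single component $T$ is bounded for almost every $b$. Nor do we bound the number of steps needed to trace it.
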